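\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title[Strong Structural Averaged Controllability]{Strong Structural Averaged
Controllability for Linear and Nonlinear Ensemble Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Structural averaged controllability asks whether \emph{some} ensemble with a
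given sparsity pattern has a controllable average. We determine when
\emph{every} ensemble does. The individual systems share a signed digraph,
while the magnitudes of their edge weights and their diagonal entries are
unrestricted. We prove that a condition on the signs of shortest paths from
the inputs is necessary and sufficient. The same condition governs nonlinear
time-varying ensembles whose Jacobians have the given signs, are bounded, and
are bounded away from zero on the edges. If it holds, the means or quantiles of
the nodes can be steered exactly to any target in any time. Moreover, for
bounded data and any prescribed accuracy, one feedback law, designed from the
graph and the bounds alone, steers all these ensembles. If it fails, there is a
finite ensemble of stable linear time-invariant systems in which no input
affects a certain combination of the averages. The condition remains necessary
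for undirected consensus networks with heterogeneous weights and input gains.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In ensemble control, one input is broadcast to a population of systems with
different parameters. Steering each member separately is often impossible, and
Zuazua~\cite{Z} proposed to steer the population average instead. He
characterized this property, for linear ensembles, by a rank condition.
Checking that condition requires a model of the individual systems and of their
distribution.

Often only the interconnection graph is known. Following the structural
viewpoint of Lin~\cite{Lin}, Gharesifard and Chen~\cite{GC} asked which graphs
carry at least one averaged controllable linear ensemble. The answer was found
in~\cite{CG} for one input, and by Neshaei Moghaddam, Chen, and
Gharesifard~\cite{MCG} for any number of inputs: the graph must be accessible,
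and its acyclic core must satisfy a matching condition. In particular,
accessibility suffices when every node has a self-loop. These are existence
theorems. They do not certify a population that one is given, and they concern
only linear systems and their means. The control of other statistics is
proposed in~\cite{MCG} as a further problem.

For a single system, a guarantee over all weights is called strong structural
controllability~\cite{MY}. When the diagonal is unrestricted, it is
characterized by zero forcing~\cite{MZC}. Signed versions are studied
in~\cite{JMO,Ts,MHM}. Distances from the inputs give lower bounds on the
controllable dimension~\cite{ZCC,YAE} and a sufficient condition for
controlling a set of target nodes~\cite{WCT}, but these criteria are not
necessary~\cite{WCT,YSAK}. A guarantee for single systems does not pass to
ensembles. In Example~\ref{ex:two}, every system on the graph is controllable,
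while the average of two of them is not.

In this paper, we characterize the signed graphs on which all ensembles, with
unrestricted diagonal entries, are averaged controllable on a given set of
target nodes. The condition is the following: however signs are attached to a
nonempty set of targets, some input reaches that set and all of its shortest
paths to the set have the same sign. Theorem~\ref{thm:main} shows that this
condition separates two extreme situations.

If the condition holds, then neither linearity nor a model is needed. It
suffices that the dynamics have bounded Jacobians whose edge entries have the
prescribed signs and stay away from zero. The mean, or any quantile, of each
target node is then globally and exactly controllable. For bounded data, a
single sampled feedback law brings these statistics within a prescribed distance
of the target for all such ensembles. If the condition fails, then averaged
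controllability already fails for a finite ensemble of stable linear
time-invariant systems with a common spectrum. We also prove that the condition
is necessary within the much smaller class of undirected consensus ensembles
with heterogeneous input gains. When the edge signs are unknown, it reduces to
a forcing rule that runs in polynomial time.

The observation that shortest paths determine the first nonzero Markov
parameter is the basis of~\cite{ZCC,YAE,WCT}. Testing signed sets of rows
against columns comes from the theory of $L$-matrices~\cite{KLM,BS}, and has
been applied to controllability matrices in~\cite{RES}. Together, these ideas
give sufficiency for linear time-invariant ensembles in a few lines. Replacing
a model by high gain and sign information is also classical~\cite{Il}. The
contributions here are the two converse theorems and the construction of a
feedback law for nonlinear ensembles under the exact graph condition.

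Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} starts
with a cancellation theorem, states the main result, and derives its necessity
part. It then proves sufficiency and treats consensus networks.
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the standard basis
vectors, $\one$ for the vector of ones, and $\one_U$ for the indicator vector
of a set $U$. For $U\subseteq\{1,\dots,n\}$, we identify $\R^U$ with the
vectors in $\R^n$ supported in $U$, and $y_U$ is the restriction of $y$ to $U$.

The parameter space $(\Sigma,\mu)$ is a probability space. We assume that it
can be partitioned into any finite number of sets of positive measure. This
holds in the setting of~\cite{MCG}, and it is used only to construct
counterexamples. A \emph{profile} is a bounded measurable map
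$\chi:\Sigma\to\R^n$, with norm $\|\chi\|:=\sup_\sigma|\chi(\sigma)|$.

\subsection{Graph-theoretic notation}

Let $G$ be a digraph with state nodes $\alpha_1,\dots,\alpha_n$ and input nodes
$\beta_1,\dots,\beta_m$, where $m\ge1$ and the input nodes have no
in-neighbors. We identify $\alpha_h$ with its index $h$. Every edge has a sign
$+1$ or $-1$. Self-loops are not recorded in $G$, because the diagonal entries
will be free. We call $G$ \emph{symmetric} if the reverse of each edge between
state nodes is an edge with the same sign.

The sign $\sgn\pi$ of a path $\pi$ is the product of the signs of its edges.
For a set $U$ of state nodes, $d_i(U)$ is the length of a shortest path from
$\beta_i$ to $U$, and $d_i(U)=\infty$ if there is no such path. We write
$d_i(h)$ for $d_i(\{h\})$. Throughout, $Z\subseteq\{1,\dots,n\}$ is a nonempty
set of \emph{target nodes}.

\begin{definition}\label{def:resolving}
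Let $y\in\R^n$. If a path $\pi$ ends at $h\in\supp y$, its \emph{$y$-sign} is
$\sgn(y_h)\sgn\pi$. A \emph{geodesic} from $\beta_i$ to $y$ is a path of length
$d_i(\supp y)$ from $\beta_i$ to $\supp y$. The input $\beta_i$
\textbf{detects} $y$ if such geodesics exist and all have the same $y$-sign.
The graph $G$ is \textbf{$Z$-resolving} if every nonzero $y\in\R^Z$ is detected
by some input.
\end{definition}

Detection depends only on the signs of the entries of $y$, so this is a finite
combinatorial condition.

\subsection{Problem formulation}

Let $\cQ(G)$ be the set of pairs $(A,B)\in\R^{n\times n}\times\R^{n\times m}$
with the following pattern. For $h\ne j$, the entry $A_{hj}$ is nonzero and has
the sign of $\alpha_j\alpha_h$ if this is an edge, and is zero otherwise. The
entry $B_{hi}$ is related to $\beta_i\alpha_h$ in the same way. The diagonal of
$A$ is arbitrary. A bounded measurable map $(A,B):\Sigma\to\cQ(G)$ is a
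\emph{compliant pair}. It defines the ensemble
\begin{equation}\label{eq:linear}
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t).
\end{equation}
We write $\chi(t):=x(t,\cdot)$ and $\bar\chi(t):=\int_\Sigma\chi(t)\,\rd\mu$.
Some sign information is needed for any guarantee, since the input has no
effect on the average of the two systems $(A,B)$ and $(A,-B)$.

\begin{definition}
A compliant pair is \emph{averaged controllable on $Z$} if, for all $T>0$,
profiles $\chi(0)$, and $z^*\in\R^Z$, some integrable input gives
$\bar\chi(T)_Z=z^*$. The graph $G$ is \textbf{strongly structurally averaged
controllable on $Z$} if every compliant pair has this property.
\end{definition}

The values $\bar\chi(T)_Z$ reachable from zero form a subspace of $\R^Z$. Its
orthogonal complement consists of the $y\in\R^Z$ such that
\begin{equation}\label{eq:invisible}
\int_\Sigma y^\top e^{tA}B\,\rd\mu=0\quad\text{for all }t,
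\qquad\text{equivalently,}\qquad
\int_\Sigma y^\top A^kB\,\rd\mu=0\quad\text{for all }k\ge0.
\end{equation}
Thus a pair is averaged controllable on $Z$ if and only if no nonzero
$y\in\R^Z$ satisfies~\eqref{eq:invisible}. For $Z=\{1,\dots,n\}$, this is the
criterion of~\cite{Z}.

We also consider nonlinear time-varying ensembles
\begin{equation}\label{eq:nonlinear}
\frac{\partial}{\partial t}x(t,\sigma)=f\big(t,x(t,\sigma),u(t),\sigma\big),
\qquad 0\le t\le T.
\end{equation}
For $\kappa\ge1$, let $\cQ_\kappa(G)$ consist of the pairs in $\cQ(G)$ whose
entries have absolute value at most $\kappa$, and whose edge entries have
absolute value at least $1/\kappa$. This set is compact and convex. Let
$\cF_\kappa(G)$ be the class of maps $f$ that are measurable in $(t,\sigma)$,
continuously differentiable in $(x,u)$, and satisfy
\[
(\partial_xf,\partial_uf)\in\cQ_\kappa(G)
\quad\text{and}\quad |f(t,0,0,\sigma)|\le\kappa
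\]
everywhere. By Picard iteration and Gr\"onwall's inequality, each initial
profile and integrable input determine a unique solution, and $\chi(t)$ is a
profile for every $t$.

\begin{definition}
A \emph{location statistic} is a real functional $S$ on the bounded measurable
functions $\Sigma\to\R$ such that $S(0)=0$ and
\begin{equation}\label{eq:statistic}
\inf(\xi-\xi')\le S(\xi)-S(\xi')\le\sup(\xi-\xi')
\qquad\text{for all }\xi,\xi'.
\end{equation}
\end{definition}

The mean, the quantiles, the supremum, and the conditional value at risk are
examples. Given a location statistic $S_h$ for each $h\in Z$, the \emph{output}
$z(t)\in\R^Z$ has the entries $z_h(t):=S_h(x_h(t,\cdot))$.

A \emph{sampled feedback law} consists of times $0=t_0<\dots<t_N=T$ and
continuous maps $g_0,\dots,g_{N-1}:\R^Z\to\R^m$. Given a target $z^*$, it
applies the constant input $g_l(z^*-z(t_l))$ on $[t_l,t_{l+1})$.

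\section{Main result and proof}\label{sec:main}

We first show how to build an uncontrollable ensemble from an undetected
vector.

\subsection{Cancellation of the averaged response}

Geodesics of opposite signs allow the first nonzero Markov parameter to cancel
in the average. The next theorem shows that all the later ones can be cancelled
as well, with every edge keeping its strict sign.

\begin{theorem}\label{thm:cancel}
Suppose that no input detects $y\ne0$, and let $\lambda_1,\dots,\lambda_n$ be
distinct real numbers. Then~\eqref{eq:invisible} holds for a compliant pair
that takes at most $2mn$ values and for which every $A(\sigma)$ has the
eigenvalues $\lambda_1,\dots,\lambda_n$. If $G$ is symmetric, every $A(\sigma)$
can be chosen symmetric.
\end{theorem}

\begin{proof}
Put $\Delta(s):=\prod_j(s-\lambda_j)$. Let $\cQ^\Delta$ be the set of pairs in
$\cQ(G)$ with $\det(sI-A)=\Delta(s)$, and with $A$ symmetric if $G$ is.

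Consider the coefficients of the characteristic polynomial of a matrix as a
function of its diagonal entries. The derivative of this function is invertible
at a diagonal matrix with distinct entries, and hence at all nearby matrices.
At such matrices, by the implicit function theorem, a small change of the
off-diagonal entries can be compensated by a small correction of the diagonal
that preserves the characteristic polynomial. In particular, $\cQ^\Delta$ is
nonempty.

For $(A,B)\in\cQ^\Delta$, define
\[
H_i(A,B):=y^\top(sI-A)^{-1}Be_i=\sum_{l\ge1}s^{-l}\,y^\top A^{l-1}Be_i .
\]
Fix $i$ and put $k:=d_i(\supp y)$. The terms with $l<k$ vanish. If $k=\infty$,
then $H_i=0$. Otherwise, $H_i$ takes values in the space
$\mathcal V:=\{p/\Delta:\deg p\le n-k\}$. The functions
\[
\varphi_j(s):=\frac1{(s-\lambda_j)\cdots(s-\lambda_{j+k-1})},
\qquad 1\le j\le n-k+1,
\]
form a basis of $\mathcal V$, because $\lambda_j$ is a pole of $\varphi_j$ and
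of no later one.

\emph{Step 1: approximating the basis with both signs.}
Fix $j$ and a geodesic $\pi=\beta_i\alpha_{h_1}\cdots\alpha_{h_k}$ to $y$.
Start with $B=0$ and a diagonal matrix $A$ that has
$\lambda_j,\dots,\lambda_{j+k-1}$ in the positions $h_1,\dots,h_k$ and the
remaining eigenvalues elsewhere. Give the edges of $\pi$ the weights
$\pm\delta$ according to their signs, with $\delta>0$ small. In the symmetric
case, do the same for the reversed edges between state nodes. Correct the
diagonal of the block indexed by $h_1,\dots,h_k$ so that this block keeps its
characteristic polynomial.

The block is bidiagonal or tridiagonal. Hence the $(h_k,h_1)$ entry of its
resolvent is the product of its subdiagonal entries divided by its
characteristic polynomial. Since $h_k$ is the only node of $\pi$ in $\supp y$,
we obtain
\begin{equation}\label{eq:window}
y^\top(sI-A)^{-1}Be_i=\delta^k\,y_{h_k}\sgn(\pi)\,\varphi_j(s).
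\end{equation}
Now keep $\delta$ fixed, give all the other edges the weights $\pm\varepsilon$,
and correct the diagonal again. The resulting pair lies in $\cQ^\Delta$, and
its value of $H_i$ tends to~\eqref{eq:window} as $\varepsilon\to0$.

Since $\beta_i$ does not detect $y$, both signs occur in~\eqref{eq:window}. The
convex hull of a positive and a negative multiple of each basis vector has $0$
in its interior, and this persists under small perturbations. We thus have at
most $2n$ pairs in $\cQ^\Delta$ such that every element of $\mathcal V$ is a
nonnegative combination of their values of $H_i$.

\emph{Step 2: balancing all inputs.}
Let $(A_a,B_a)$, $1\le a\le N$, be the pairs collected over all inputs that
reach $\supp y$. If there is no such input, take one arbitrary pair in
$\cQ^\Delta$. Then $N\le2mn$. For each $i$, Step~1 gives numbers $c_{ia}\ge0$
with $-\sum_aH_i(A_a,B_a)=\sum_ac_{ia}H_i(A_a,B_a)$. Partition $\Sigma$ into
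sets $\Sigma_1,\dots,\Sigma_N$ of positive measure, and define
\[
A(\sigma):=A_a,\qquad
B(\sigma)e_i:=\frac{1+c_{ia}}{\mu(\Sigma_a)}\,B_ae_i
\qquad(\sigma\in\Sigma_a).
\]
This pair is compliant, and $\int_\Sigma H_i(A,B)\,\rd\mu=0$ for every $i$.
This is~\eqref{eq:invisible}.
\end{proof}

We can now give the characterization.

\begin{theorem}\label{thm:main}
Let $G$ be a signed digraph and $Z$ a nonempty set of state nodes. The
following are equivalent.
\begin{enumerate}
\item $G$ is $Z$-resolving.
\item $G$ is strongly structurally averaged controllable on $Z$.
\item For all $T>0$, $\kappa\ge1$, $f\in\cF_\kappa(G)$, location statistics,
initial profiles, and $z^*\in\R^Z$, some piecewise constant input gives
$z(T)=z^*$.
\item For all $T,R,\varepsilon>0$ and $\kappa\ge1$, there is one sampled
feedback law that gives $|z(T)-z^*|\le\varepsilon$ for all $f\in\cF_\kappa(G)$,
all location statistics, and all data with $\|\chi(0)\|\le R$ and $|z^*|\le R$.
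\end{enumerate}
The law in \textup{(4)} can be chosen independently of $(\Sigma,\mu)$. If
\textup{(1)} fails, then \textup{(2)--(4)} fail for the mean of an ensemble of
at most $2mn$ asymptotically stable linear time-invariant systems.
\end{theorem}

Before the proof, we describe the condition in two special cases. The first
follows directly from Definition~\ref{def:resolving}, on splitting $\supp y$
according to the sign of $y$.

\begin{corollary}[Positive networks]\label{cor:positive}
Suppose that all edges are positive. Then $G$ is $Z$-resolving if and only if
there are no disjoint sets $U^+,U^-\subseteq Z$, not both empty, with
$d_i(U^+)=d_i(U^-)$ for every $i$.
\end{corollary}

This condition does not require that the targets can be removed one at a time,
each being strictly nearest to some input, as in the distance sequences
of~\cite{YAE}. For instance, it holds when three inputs feed the three pairs
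among three state nodes.

The second case concerns signs that are common to the population but unknown.
Consider the following rule, which we call \emph{geodesic forcing}. Start with
$W=Z$. Whenever some input has exactly one shortest path to $W$, remove the
endpoint of that path from $W$. Breadth-first search implements this rule in
polynomial time.

\begin{corollary}[Unknown signs]\label{cor:forcing}
A digraph is $Z$-resolving for every assignment of edge signs if and only if
geodesic forcing, performed in any order, empties $W$.
\end{corollary}

\begin{proof}
Suppose that the rule empties $W$, and let $y\in\R^Z$ be nonzero. Consider the
first step at which a node of $\supp y$ is removed. At that step
$\supp y\subseteq W$, so the path used is the only geodesic from its input to
$y$. That input detects $y$, whatever the signs are.

Suppose instead that the rule stops at $W\ne\varnothing$. At each node whose
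distance to $W$ is finite and positive, choose one outgoing edge that decreases
this distance. Make the chosen edges positive and all others negative. An input
that reaches $W$ has a shortest path consisting of chosen edges. It also has
another shortest path, which contains a negative edge. Follow the latter
through its first negative edge, and continue along chosen edges. This gives a
negative shortest path to $W$. Hence no input detects $\one_W$.
\end{proof}

\begin{remark}[Complexity]
For prescribed signs, deciding whether $G$ is $Z$-resolving is coNP-complete.
An undetected sign vector is verified by propagating signs in a breadth-first
search. If $Z$ contains all state nodes and there are no edges between them,
the condition says that $B$ is an $L$-matrix, meaning that all matrices with
its sign pattern have independent rows~\cite{BS}. Recognizing $L$-matrices is
coNP-complete~\cite{KLM}. For fixed $m$, the problem is solvable in polynomial
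time. Indeed, an undetected vector can be cut down to at most $2m$ nonzero
entries: keep the endpoints of two geodesics of opposite $y$-signs for each
input that reaches $\supp y$, or any one entry if no input does.
\end{remark}

The next example shows that a guarantee for every individual does not give a
guarantee for the average.

\begin{example}\label{ex:two}
Let $G$ have the positive edges
\[
\beta_1\alpha_1,\quad\beta_1\alpha_2,\quad\beta_2\alpha_2,\quad
\alpha_1\alpha_3,\quad\alpha_2\alpha_3,\quad\alpha_2\alpha_4 .
\]
This is the graph of~\cite[Fig.~2]{MCG} with one more edge. Every pair in
$\cQ(G)$ is controllable: if $v^\top B=0$ and $v^\top A=\lambda v^\top$, then
$v_2$, $v_1$, $v_3$, and $v_4$ vanish in turn. However, $\alpha_3$ and
$\alpha_4$ are at distance two from both inputs, so $y=e_3-e_4$ is undetected.

Take two systems with all diagonal entries equal to $-1$. Give every edge the
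weight $1$, except that $A_{32}=2$ in the first system, and $A_{42}=2$ and
$B_{21}=3$ in the second. Then $y^\top e^{tA}B$ equals $te^{-t}(2,1)$ for the
first system and $-te^{-t}(2,1)$ for the second. In an equal mixture of the
two, no input affects $\bar\chi_3-\bar\chi_4$.
\end{example}

We first dispose of necessity and of the linear time-invariant case.

\begin{proof}[Proof of Theorem~\ref{thm:main}, first part]
If (1) fails, apply Theorem~\ref{thm:cancel} to an undetected unit vector
$y\in\R^Z$, with negative $\lambda_j$. The resulting ensemble takes finitely
many values, so it belongs to $\cF_\kappa(G)$ for some $\kappa$. From the zero
profile, every input gives $y^\top\bar\chi(T)=0$. The mean therefore stays at
distance at least $1$ from the target $z^*=y$, and (2)--(4) fail.

Now assume (1), and take a compliant pair and a nonzero $y\in\R^Z$. Let
$\beta_i$ detect $y$, and put $k:=d_i(\supp y)$. The number
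$y^\top A(\sigma)^{k-1}B(\sigma)e_i$ is a sum over the walks of length $k$ from
$\beta_i$ to $\supp y$, with self-loops allowed. These walks are exactly the
geodesics. The sum thus has a strict sign that does not depend on $\sigma$, and
its integral is nonzero. Hence~\eqref{eq:invisible} fails, which proves (2).
\end{proof}

It remains to prove $(1)\Rightarrow(4)\Rightarrow(3)$. We fix $\kappa$ until
the end of Subsection~\ref{subsec:final}.

\subsection{Response to a short pulse}

For $k=d_i(h)<\infty$, let $J_{hi}$ be the compact interval of all sums
\begin{equation}\label{eq:J}
\sum_\pi c_\pi\sgn\pi,\qquad
\frac{\kappa^{-k}}{k!}\le c_\pi\le\frac{\kappa^k}{k!},
\end{equation}
where $\pi$ runs over the shortest paths from $\beta_i$ to $\alpha_h$. Let
$W\subseteq Z$, and let $I$ be a set of inputs with $k_i:=d_i(W)<\infty$. Call
a matrix $M\in\R^{W\times I}$ \emph{admissible} if $M_{hi}\in J_{hi}$ when
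$d_i(h)=k_i$, and $M_{hi}=0$ when $d_i(h)>k_i$.

\begin{lemma}\label{lem:pulse}
There is a constant $C$, depending only on $G$ and $\kappa$, with the following
property. Let $f\in\cF_\kappa(G)$, $w\in\R^I$, and $0<\tau\le1$. On
$[t_0,t_0+\tau]\subseteq[0,T]$, apply $u_i=w_i\tau^{-k_i}$ for $i\in I$, and
$u_i=0$ for $i\notin I$. Then, for any location statistics, some admissible $M$
satisfies
\begin{equation}\label{eq:pulse}
|z_W(t_0+\tau)-z_W(t_0)-Mw|\le C\tau\big(1+\|\chi(t_0)\|+|w|\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\sigma$, and let $x^0$ be the solution with zero input that agrees with
$x$ at $t_0$. Gr\"onwall's inequality gives
$|x^0(t_0+\tau)-x(t_0)|\le C_1\tau(1+\|\chi(t_0)\|)$, with $C_1$ depending only
on $n$ and $\kappa$. The difference $\xi:=x-x^0$ solves
\[
\dot\xi=\hat A(t)\xi+\hat B(t)u,\qquad\xi(t_0)=0,
\]
where $(\hat A(t),\hat B(t))$ is the average of $(\partial_xf,\partial_uf)$
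over the segment from $(x^0(t),0)$ to $(x(t),u)$. This pair lies in
$\cQ_\kappa(G)$ by convexity. The Peano--Baker series gives
\[
\xi_h(t_0+\tau)=\sum_{i\in I}\frac{w_i}{\tau^{k_i}}\sum_{k\ge1}
\int_{t_0\le s_1\le\dots\le s_k\le t_0+\tau}
\big(\hat A(s_k)\cdots\hat A(s_2)\hat B(s_1)\big)_{hi}\,\rd s .
\]
Let $h\in W$ and $i\in I$. The terms with $k<d_i(h)$ vanish, and
$d_i(h)\ge k_i$. The domain of integration has volume $\tau^k/k!$. Thus, if
$d_i(h)=k_i$, the term $k=k_i$ contributes an element of $w_iJ_{hi}$. The terms
with $k>k_i$ contribute at most $e^{n\kappa}\tau|w_i|$ in absolute value.

It follows that $x_h(t_0+\tau,\sigma)-x_h(t_0,\sigma)$ lies within distance
$C_2\tau(1+\|\chi(t_0)\|+|w|)$ of the interval
$\sum_{i\in I:\,d_i(h)=k_i}w_iJ_{hi}$. The enlarged interval is closed and does
not depend on $\sigma$. By~\eqref{eq:statistic}, it contains
$z_h(t_0+\tau)-z_h(t_0)$. This provides row $h$ of $M$.
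\end{proof}

\subsection{Decomposition of the target set}

A pulse aimed at a distant node can move the nearer nodes by a large amount.
We therefore look for a block of targets that can be corrected without
disturbing the others.

\begin{lemma}\label{lem:block}
Let $G$ be $Z$-resolving, and let $W\subseteq Z$ be nonempty. There is a proper
subset $W'$ of $W$ such that, with
\[
U:=W\setminus W',\qquad I:=\{i:d_i(W)<d_i(W')\},
\]
every nonzero $y\in\R^U$ is detected by an input $\beta_i$ with $i\in I$ and
$d_i(\supp y)=d_i(W)$.
\end{lemma}

\begin{proof}
Call $y\in\R^W$ \emph{silent} if it is not detected by any $\beta_i$ with
$d_i(\supp y)=d_i(W)$. The zero vector is silent. Choose a silent vector $y'$
with maximal support, and let $W':=\supp y'$. Since $G$ is $Z$-resolving, no
vector with support $W$ is silent, so $W'\ne W$.

Let $y\in\R^U$ be nonzero. By maximality, some $\beta_i$ detects $y+y'$ and
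satisfies $d_i(\supp y\cup W')=d_i(W)<\infty$. If $d_i(W')=d_i(W)$, the
geodesics from $\beta_i$ to $y'$ form a nonempty subset of those to $y+y'$.
Then $\beta_i$ detects $y'$, contrary to its silence. Hence $i\in I$. The
geodesics from $\beta_i$ to $y+y'$ are then exactly those to $y$, and the claim
follows.
\end{proof}

For this choice of $I$, the rows of an admissible matrix indexed by $W'$ are
zero. Let $\cM\subset\R^{U\times I}$ be the compact set of matrices formed by
the remaining rows. One correction reduces the error for all of them.

\begin{lemma}\label{lem:descent}
There are a continuous map $g:\R^U\to\R^I$ and a number $\theta<1$ such that
$|\eta-Mg(\eta)|\le\theta|\eta|$ for all $\eta\in\R^U$ and $M\in\cM$.
\end{lemma}

\begin{proof}
Let $v_i(\eta)$ be the point nearest to zero in the compact interval
$\{(M^\top\eta)_i:M\in\cM\}$. The map $v$ is continuous and positively
homogeneous, and
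\[
\eta^\top Mv(\eta)\ge|v(\eta)|^2\qquad(M\in\cM).
\]
If $\eta\ne0$, take the input $\beta_i$ that Lemma~\ref{lem:block} provides for
$y=\eta$. By~\eqref{eq:J}, $(M^\top\eta)_i$ is a nonempty sum of terms that all
have the common $\eta$-sign of the geodesics. Thus $v_i(\eta)\ne0$. By
compactness of the unit sphere, $|v(\eta)|\ge c|\eta|$ for some $c>0$. Put
$\gamma:=1/\max_{M\in\cM}\|M\|^2$ and $g:=\gamma v$. Then
\[
|\eta-Mg(\eta)|^2\le|\eta|^2-2\gamma|v(\eta)|^2+\gamma|v(\eta)|^2
\le(1-\gamma c^2)|\eta|^2 .\qedhere
\]
\end{proof}

\subsection{Completing the proof of sufficiency for Theorem~\ref{thm:main}}
\label{subsec:final}

A \emph{routine} is a finite list of steps. Each step has a fixed duration and
applies a constant input, which is a fixed continuous function of the error
$\eta:=z^*-z$ at the start of the step.

Suppose that a given routine starts from $\|\chi\|\le R$, with $|z^*|\le R$.
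Then the profiles, errors, and inputs along it are bounded by a constant that
depends only on the routine, $G$, $\kappa$, and $R$. This follows step by step
from $|z_h|\le\|\chi\|$, continuity, and Gr\"onwall's inequality. We call such
bounds \emph{uniform}.

\begin{proposition}\label{prop:routine}
Let $G$ be $Z$-resolving, $W\subseteq Z$, and $R,\varepsilon,\delta>0$. There
is a routine of total duration at most $\delta$ that ends with
$|\eta_W|\le\varepsilon$ whenever it starts from $\|\chi\|\le R$ with
$|z^*|\le R$. This holds for every probability space, every
$f\in\cF_\kappa(G)$, all location statistics, and every starting time for which
the routine fits in $[0,T]$.
\end{proposition}

\begin{proof}
We use induction on $|W|$. For $W=\varnothing$, take the empty routine.
Otherwise, take $W'$, $U$, $I$, $g$, and $\theta$ from Lemmas~\ref{lem:block}
and~\ref{lem:descent}. Begin with the routine for $W'$ with the parameters
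$R$, $\varepsilon/4$, and $\delta/2$. At its end, $|\eta_U|\le E$ for a uniform
constant $E$. Choose $N\ge1$ with $\theta^NE\le\varepsilon/4$.

Append $N$ pulses as in Lemma~\ref{lem:pulse}, each with $w=g(\eta_U)$. We
choose their durations $\tau_1,\dots,\tau_N$ in order. Once
$\tau_1,\dots,\tau_{l-1}$ are fixed, the profile and the vector $w$ at the
start of pulse $l$ are uniformly bounded. We can therefore fix
$\tau_l\le\min\{1,\delta/(2N)\}$ so that the right-hand side
of~\eqref{eq:pulse} is at most $\varepsilon/(4N)$. The error $\eta^+$ after
this pulse satisfies
\[
|\eta_U^+|\le\theta|\eta_U|+\frac{\varepsilon}{4N},
\qquad
|\eta_{W'}^+|\le|\eta_{W'}|+\frac{\varepsilon}{4N}.
\]
After the $N$ pulses, both $|\eta_U|$ and $|\eta_{W'}|$ are at most
$\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, second part]
Assume (1). Choose $R'\ge R$, depending only on $n$, $\kappa$, $T$, and $R$,
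that bounds on $[0,T]$ all profiles evolving with zero input from
$\|\chi(0)\|\le R$. Take the routine of Proposition~\ref{prop:routine} for
$W=Z$ and the parameters $R'$, $\varepsilon$, and $T/2$. Apply zero input
first, and start the routine so that it ends at time $T$. This proves (4).

Assume (4), and fix the data in (3). Use the law for $\varepsilon=1$ and
$R=1+\|\chi(0)\|+|z^*|$. For $|\zeta-z^*|\le1$, let $\Theta(\zeta)$ be the
terminal output when the law is given the target $\zeta$. Profiles depend
continuously on the input values, and location statistics are Lipschitz. Hence
$\Theta$ is continuous. Since $|\Theta(\zeta)-\zeta|\le1$, the map
\[
\zeta\longmapsto z^*+\zeta-\Theta(\zeta)
\]
sends the closed unit ball about $z^*$ into itself. By Brouwer's theorem, it
has a fixed point $\zeta$, and then $\Theta(\zeta)=z^*$. The input generated
for this $\zeta$ proves (3).
\end{proof}

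\begin{remark}[Size of the input]
The input in (3) depends on the ensemble, but it can be chosen with
$\sup_t|u(t)|\le C(1+\|\chi(0)\|+|z^*|)$, where $C$ depends only on $G$, $Z$,
$\kappa$, and $T$. Indeed, put $b:=1+\|\chi(0)\|+|z^*|$. The map
$f(t,bx,bu,\sigma)/b$ lies in $\cF_\kappa(G)$, and $S_h(b\,\cdot)/b$ is a
location statistic. The rescaled problem is solved by the law for $R=2$ and
$\varepsilon=1$, whose inputs are uniformly bounded.
\end{remark}

\begin{remark}[Forbidden self-loops]
Statements (3) and (4) remain equivalent to (1) if one requires
$\partial f_h/\partial x_h=0$ at some or all nodes. In the ensemble of
Theorem~\ref{thm:cancel}, replace $x_h$ by $e^{A_{hh}(\sigma)(T-t)}x_h$. This
removes the diagonal, preserves the edge signs, and leaves $x(T,\sigma)$
unchanged. The resulting counterexample is linear and time-varying. We do not
claim the analogous statement for (2).
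\end{remark}

\subsection{Consensus networks}

Let the state nodes form a connected undirected graph $\Gamma$, let each
$\beta_i$ feed exactly one node, called a \emph{leader}, and let all signs be
positive. For positive edge weights $w$, let $L(w)$ be the symmetric weighted
Laplacian of $\Gamma$. A \emph{consensus ensemble} is a compliant pair with
$A(\sigma)=-L(w(\sigma))$. Its input gains, the nonzero entries of $B$, may
depend on $\sigma$.

\begin{theorem}\label{thm:consensus}
All consensus ensembles are averaged controllable on $Z$ if and only if no two
disjoint nonempty subsets of $Z$ have the same distance from every leader. If
two such subsets exist, there is a counterexample that takes finitely many
values.
\end{theorem}

Sufficiency follows from Theorem~\ref{thm:main} and
Corollary~\ref{cor:positive}. For necessity, the proof of
Theorem~\ref{thm:cancel} does not apply, because the diagonal can no longer be
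adjusted. We instead mix networks that run on different time scales. This
turns~\eqref{eq:invisible} into a linear relation among polynomials, with
multipliers that must have positive coefficients. As in~\cite{EMT}, we find
such a relation by testing at each positive real number, at zero, and at
infinity.

Let $U^+$ and $U^-$ be two subsets as in the theorem, and put
$y:=\one_{U^+}/|U^+|-\one_{U^-}/|U^-|$. Then $y^\top\one=0$. Fix a leader
$\ell$, and let $d$ be its common distance in $\Gamma$ to $U^+$ and $U^-$. As
these sets are disjoint, $1\le d\le n-2$.

Let $0<\lambda_1\le\dots\le\lambda_{n-1}$ be the nonzero eigenvalues of $L(w)$,
with orthonormal eigenvectors $v_j$. Put $r_j:=(y^\top v_j)(v_j^\top e_\ell)$
and
\[
F_w(p):=\sum_{j=1}^{n-1}r_j\lambda_j^p
=y^\top\big(L(w)+\tfrac1n\one\one^\top\big)^pe_\ell .
\]
This function is entire in $p$, and it vanishes at $p=0,\dots,d-1$. By Cauchy's
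formula, the quotient
\[
\Psi_w(p):=\frac{F_w(p)}{p(p-1)\cdots(p-d+1)}
\]
is jointly continuous in $(w,p)$. For real $p$, set
$\omega(w,p):=\sgn\Psi_w(p)$. Set $\omega(w,+\infty):=\sgn r_{n-1}$ if
$\lambda_{n-1}$ is simple, and $\omega(w,-\infty):=(-1)^d\sgn r_1$ if
$\lambda_1$ is simple. In the remaining cases, set $\omega(w,\pm\infty):=0$.

A simple extreme eigenvalue with a nonzero coefficient dominates $F_w(p)$ as
$p$ tends to the corresponding infinity, locally uniformly in $w$. Hence the
sets $\{\omega=1\}$ and $\{\omega=-1\}$ are open, with $p$ ranging over
$[-\infty,+\infty]$.

\begin{lemma}\label{lem:signs}
For every $p\in[-\infty,+\infty]$, the function $\omega(\cdot,p)$ takes both of
the values $1$ and $-1$.
\end{lemma}

\begin{proof}
Let $\pi$ be a path in $\Gamma$ of length $d$ from $\ell$ to a node
$h\in\supp y$. The node $h$ is the only node of $\pi$ in $\supp y$, and it can
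be chosen in $U^+$ or in $U^-$. It therefore suffices to find weights for which
$\omega(w,p)$ equals $\sgn y_h$ times a nonzero sign that depends only on $d$
and $p$.

\emph{Case 1: $0<p\le+\infty$.}
Give the edges of $\pi$ the weight $1$ and all other edges the weight
$\varepsilon\to0$. Let $L_\pi$ be the Laplacian of the unweighted path, with
eigenvalues $0=\theta_0<\dots<\theta_d$. The $(h,\ell)$ entry of
$(sI-L_\pi)^{-1}$ is $(-1)^d/\prod_j(s-\theta_j)$. Hence, locally uniformly on
$\operatorname{Re}p>0$,
\[
F_w(p)\longrightarrow y_h(L_\pi^p)_{h\ell}
=(-1)^dy_h\sum_{j=1}^d\frac{\theta_j^p}{\prod_{l\ne j}(\theta_j-\theta_l)},
\]
where $l$ ranges over $0,\dots,d$. By Rolle's theorem, this sum of $d$
exponentials has at most $d-1$ real zeros, counted with multiplicity. It
vanishes at $1,\dots,d-1$, so these zeros are simple and there are no others.
Thus, for real $p>0$, $\Psi_w(p)$ tends to $y_h$ times a nonzero number that
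depends only on $d$ and $p$. For $p=+\infty$, note that $\lambda_{n-1}$ is
simple for small $\varepsilon$, and that $r_{n-1}$ tends to the coefficient of
$\theta_d^p$ above.

\emph{Case 2: $-\infty\le p\le0$.}
The entries of $y$ outside $\pi$ sum to $-y_h$. So, after deleting the nodes of
$\pi$, some component of $\Gamma$ has a $y$-sum with the sign of $-y_h$. Let
$X$ be the complement of this component in $\Gamma$. Then $X$ is connected,
contains $\ell$, and satisfies $\sgn(y^\top\one_X)=\sgn y_h$.

Give the edges leaving $X$ the weight $\varepsilon\to0$ and all other edges the
weight $1$. The limiting Laplacian has a two-dimensional kernel. Hence
$\lambda_1\to0$, the eigenvalues $\lambda_2,\dots,\lambda_{n-1}$ have positive
limits, and $r_1\to y^\top\one_X/|X|$. This settles $p=-\infty$. For real
$p<0$, the term $r_1\lambda_1^p$ dominates $F_w(p)$. For $p=0$, the number
$\Psi_w(0)$ is a fixed nonzero multiple of
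$F_w'(0)=\sum_jr_j\log\lambda_j$, and the first term again dominates.
\end{proof}

\begin{lemma}\label{lem:dense}
The weights for which $\lambda_1,\dots,\lambda_{n-1}$ are distinct rational
powers of $2$ are dense among the positive weights.
\end{lemma}

\begin{proof}
Let $c_k(w)$ be the $k$-th elementary symmetric function of the eigenvalues of
$L(w)$, for $1\le k\le n-1$. It is a polynomial in $w$. Restrict it to weights
$w_1,\dots,w_{n-1}$ on a spanning tree, with the other weights equal to zero.
The incidence vectors of the tree edges are linearly independent. By the
Cauchy--Binet formula, the restriction is a sum of all products of $k$ distinct
weights, with positive coefficients. Its lexicographically leading monomial is
$w_1\cdots w_k$.

These monomials are algebraically independent, and hence so are the $c_k$. By
the Jacobian criterion, $(c_1,\dots,c_{n-1})$ is a submersion on a dense open
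set of weights. At a point of this set, every sufficiently small change of the
nonzero eigenvalues is produced by a small change of the weights.
\end{proof}

We use P\'olya's theorem~\cite{Po} in one variable. It states that a polynomial
that is positive on $[0,1]$ can be written, for every sufficiently large $K$,
as $\sum_{b=0}^Kc_b\,\xi^b(1-\xi)^{K-b}$ with all $c_b>0$.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:consensus}]
By Lemma~\ref{lem:signs} and compactness of $[-\infty,+\infty]$, there are
weights $w^1,\dots,w^N$ such that, for every leader and every $p$, both signs
occur among the numbers $\omega(w^a,p)$. This property persists under small
perturbations of the weights. By Lemma~\ref{lem:dense}, we may assume that the
nonzero eigenvalues of each $L(w^a)$ are simple and are integer powers of one
number $q>1$. Scaling $w^a$ does not change $\omega$. We may thus assume that
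these eigenvalues range from $1$ to $q^{D_a}$, where $D_a\ge n-2$.

Fix a leader again, and write $F_{w^a}(p)=P_a(q^p)$, where $P_a$ is a
polynomial of degree at most $D_a$. It factors as
\[
P_a(x)=R_a(x)\prod_{j=0}^{d-1}(x-q^j),\qquad\deg R_a\le D_a-d.
\]
Define the polynomials
$\rho_a(\xi):=(1-\xi)^{D_a-d}R_a\big(\xi/(1-\xi)\big)$. If $\xi/(1-\xi)=q^p$,
then $\sgn\rho_a(\xi)=\omega(w^a,p)$. This includes the endpoints $\xi=0$ and
$\xi=1$. Hence the vector $\rho=(\rho_1,\dots,\rho_N)$ has entries of both
signs everywhere on $[0,1]$.

Let superscripts $\pm$ denote positive and negative parts, and put
\[
\nu:=\one+(\one^\top\rho)^+\frac{\rho^-}{|\rho^-|^2}
+(\one^\top\rho)^-\frac{\rho^+}{|\rho^+|^2}.
\]
This vector is continuous on $[0,1]$, has positive entries, and satisfies
$\nu^\top\rho=0$. Approximate it uniformly by a polynomial vector $\tilde\nu$.
If the approximation is close enough, the polynomial vector
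$\psi:=|\rho|^2\tilde\nu-(\rho^\top\tilde\nu)\rho$ has positive entries on
$[0,1]$. It satisfies $\psi^\top\rho=0$ identically.

Choose one $K$, large enough for all leaders and all $a$, such that
\[
\psi_a(\xi)=\sum_{b=0}^{K-D_a}c_{ab}\,\xi^b(1-\xi)^{K-D_a-b},
\qquad c_{ab}>0.
\]
Divide $\psi^\top\rho=0$ by $(1-\xi)^{K-d}$, substitute $x=\xi/(1-\xi)$, and
multiply by $\prod_j(x-q^j)$. This gives $\sum_{a,b}c_{ab}\,x^bP_a(x)=0$.
Applying the linear map $x^k\mapsto\exp(-tq^k)$, we obtain
\[
\sum_{a,b}c_{ab}\;y^\top\exp\big(-tL(q^bw^a)\big)e_\ell=0
\qquad\text{for all }t.
\]

The index set of the pairs $(a,b)$ and the networks $q^bw^a$ are the same for
all leaders. Only the positive numbers $c_{ab}$ depend on the leader. Partition
$\Sigma$ into sets $\Sigma_{ab}$ of positive measure. On $\Sigma_{ab}$, use the
weights $q^bw^a$, and give each input the gain $c_{ab}/\mu(\Sigma_{ab})$ that
belongs to its leader. This consensus ensemble satisfies~\eqref{eq:invisible}.
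\end{proof}

\section{Conclusion}\label{sec:conclusion}

For signed networks with unrestricted diagonal entries, the signs of shortest
paths decide whether every linear ensemble is averaged controllable. The same
condition decides whether location statistics can be controlled throughout the
nonlinear classes $\cF_\kappa(G)$, $\kappa\ge1$, and whether this can be done
to any accuracy by feedback without a model. Distance criteria, which are only
sufficient for a single network, thus have an exact counterpart for
populations.

Three questions are left open. The feedback law uses exact measurements and
very large pulses, and it steers the output only at the terminal time; the best
accuracy under input bounds or measurement noise is unknown. For time-invariant
ensembles in which some self-loops are forbidden, the condition is sufficient,
but we have not determined the exact one. Finally, the counterexample in
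Theorem~\ref{thm:consensus} uses heterogeneous input gains, and we do not know
whether it can be built with identical gains.

\end{document}
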